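# Classification by Polynomial Surfaces: A Proof by Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The threshold order of a Boolean function is the least degree of a polynomial surface separating its positive examples from its negative ones. Anthony proved that almost every Boolean function of $n$ variables has threshold order at least $\lfloor n/2\rfloor$ and that, when $n$ is odd, no more than half have threshold order at most $\lfloor n/2\rfloor$. The known proof counts the regions of a hyperplane arrangement and then estimates a binomial tail. We give a short, self-contained proof which needs neither step. We place $n$ copies of the class of functions of low order inside a set of size $2^{2^n}$, and observe that if two copies met, a polynomial of too small a degree would represent parity.

## 1 Introduction

A Boolean function is said to have *threshold order at most $m$* if some real polynomial of degree at most $m$ is positive on the positive examples of the function and on no others. The case $m=1$ gives the linear threshold functions, and $m=n$ gives all Boolean functions of $n$ variables. Minsky and Papert [6] showed that the parity function needs degree $n$. For a typical function about half this degree was expected: Wang and Williams [9] conjectured that almost all functions have threshold order $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, and a closely related conjecture was made by Aspnes, Beigel, Furst and Rudich [3].

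The lower bound in this conjecture was proved by Anthony [1, Theorem 4] and, independently, by Alon (see Saks [8]). Anthony's theorem also states that, for odd $n$, degree $\lfloor n/2\rfloor$ suffices for at most half of all functions. In the other direction, O'Donnell and Servedio [7] showed that degree $n/2+O(\sqrt{n\log n})$ almost always suffices, and a recent preprint of Anthony [2] improves this to $\lceil n/2\rceil$.

The proof of the lower bound, both in [1] and in the recent account in [2, Section 5], has three ingredients. The first is the function-counting theorem of Schläfli and Cover (see [5, 4]), which bounds the number of linearly separable partitions of a set of points, and is applied to the vectors of monomials. The second is an estimate of the central binomial coefficient, which shows that the number of monomials falls sufficiently far short of $2^{n-1}$. The third is a tail bound for the binomial distribution.

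Here we prove the whole of Anthony's theorem without any of these. We use only the fact that parity needs full degree, and we include its short proof. For the assertion about odd $n$, we pair each function with its product with parity. This idea is not new: the assertion follows at once from the duality between weak and strong representation in [3, Lemma 2.5]. A pairing, however, can only bound a proportion by $1/2$. The step which we believe to be new is to pass to a cube of one more dimension, where the same obstruction gives $n$ mutually exclusive events in place of two.

## 2 Definitions and Notation

As in [1], let $T(n,m)$ be the set of functions $f:\{0,1\}^n\to\{0,1\}$ for which there is a real polynomial $p$ of degree at most $m$ with
$$f(x)=1\iff p(x)>0,$$
and let $\sigma(n,m)$ be the proportion of the $2^{2^n}$ Boolean functions whose threshold order is exactly $m$.

It will be convenient to work with signs. Since the cube is finite, we may subtract a small positive constant from $p$ so that it is negative on the negative examples and remains positive on the positive ones. Also, the substitution $x_i\mapsto 1-2x_i$ preserves degrees. From now on, therefore, Boolean functions have inputs and outputs in $\{-1,1\}$. We say that $p$ *represents* $f$ on a set $C$ if
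$$f(x)p(x)>0\quad\text{for all }x\in C.$$
Then $T(n,m)$ consists of the functions represented on $\{-1,1\}^n$ by a polynomial of degree at most $m$.

A *face* of dimension $d$ of a cube is a subset obtained by leaving $d$ coordinates free and fixing the others. We identify it with $\{-1,1\}^d$ by means of its free coordinates. On a cube of any dimension, the *parity function* $\chi(x)$ is the product of all the coordinates of $x$.

## 3 Representational Power

We begin with the result of Minsky and Papert [6]. The proof is the standard one by orthogonality (see [3], for example).

**Lemma 1** *No polynomial of degree less than $d$ represents $\chi$ on a face of dimension $d$.*

**Proof:** Let $C$ be the face and let $p$ have degree less than $d$. Each monomial of $p$ omits some free coordinate of $C$. Changing the sign of that coordinate pairs off the points of $C$, preserves the monomial and negates $\chi$. Hence $\sum_{x\in C}\chi(x)p(x)=0$, and the terms of this sum cannot all be positive. $\square$

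**Theorem 2** *Let $n\ge1$ and $m\ge0$ be integers.*

*(a) If $2m<n$, then $|T(n,m)|\le 2^{2^n}/2$.*

*(b) If $2m<n-1$, then $|T(n,m)|\le 2^{2^n}/n$.*

**Proof:** (a) If $p$ represents $f$ and $q$ represents $\chi f$, then $pq$ represents $\chi$. By Lemma 1, therefore, $T(n,m)$ contains at most one function from each pair $\{f,\chi f\}$.

(b) Let $k$ be whichever of $n$ and $n+1$ is even. For $x\in\{-1,1\}^{n+1}$, let $x^*$ be obtained from $x$ by changing the signs of its first $k$ coordinates. This divides the cube into $2^n$ pairs $\{x,x^*\}$. Let $\mathcal F$ be the set of Boolean functions $F$ on $\{-1,1\}^{n+1}$ such that
$$F(x)F(x^*)=\chi(x)\quad\text{for all }x.$$
Since $k$ is even, $\chi(x^*)=\chi(x)$, and so the conditions imposed at $x$ and at $x^*$ are the same. Thus a member of $\mathcal F$ is specified by choosing its value freely at one point of each pair, and $|\mathcal F|=2^{2^n}$.

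For $1\le i\le k$, let $E_i$ be the set of $F\in\mathcal F$ which are represented on the $n$-dimensional face $Q_i=\{x:x_i=1\}$ by a polynomial of degree at most $m$. This face contains exactly one point of each pair, so every Boolean function on it extends to exactly one member of $\mathcal F$. Hence
$$|E_i|=|T(n,m)|.$$

We claim that $E_1,\ldots,E_k$ are pairwise disjoint. Suppose that $i\ne j$ and that $F\in\mathcal F$ is represented by $p$ on $Q_i$ and by $q$ on $Q_j$, where $p$ and $q$ have degree at most $m$. If $x$ lies in the $(n-1)$-dimensional face
$$C=\{x:x_i=1,\ x_j=-1\},$$
then $x\in Q_i$ and $x^*\in Q_j$, so that
$$\chi(x)\,p(x)\,q(x^*)=\bigl(F(x)p(x)\bigr)\bigl(F(x^*)q(x^*)\bigr)>0.$$
Thus $p(x)q(x^*)$, a polynomial in $x$ of degree at most $2m<n-1$, represents $\chi$ on $C$. This contradicts Lemma 1 and proves the claim.

It follows that $k\,|T(n,m)|\le|\mathcal F|=2^{2^n}$. Since $k\ge n$, the proof is complete. $\square$

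We now have Theorem 4 of [1].

**Corollary 3** *As $n\to\infty$,*
$$\frac{|T(n,\lfloor n/2\rfloor-1)|}{2^{2^n}}\to0,$$
*and hence $\sigma(n,m(n))\to0$ whenever $m(n)\le\lfloor n/2\rfloor-1$. Moreover, every odd $n$ satisfies*
$$\frac{|T(n,\lfloor n/2\rfloor)|}{2^{2^n}}\le\frac12.$$

**Proof:** If $0\le m\le\lfloor n/2\rfloor-1$, then $2m\le n-2$, and Theorem 2(b) gives
$$\sigma(n,m)\le\frac{|T(n,m)|}{2^{2^n}}\le\frac1n.$$
If $n$ is odd and $m=\lfloor n/2\rfloor$, then $2m=n-1$, and Theorem 2(a) applies. $\square$

## 4 Conclusions and Further Work

We have derived every assertion of Anthony's theorem from the threshold order of parity. The argument involves no linear separation in a higher-dimensional space, no induction and no estimates of binomial coefficients. It does not even use the number of monomials of degree at most $m$.

The counting method does give a much better rate of convergence. As Anthony remarks after proving his theorem, it bounds the proportion of functions of threshold order less than $\lfloor n/2\rfloor$ by $\exp(-K2^n/n)$ for a constant $K>0$. The theorem itself asserts no rate, and our argument gives only $1/n$. It would be interesting to know whether a larger family of disjoint copies of $T(n,m)$ can be constructed as simply.

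Wang and Williams also conjectured that the bound $1/2$ for odd $n$ is asymptotically attained, and this is recorded as open in [2]. By the proof of Theorem 2(a), it is equivalent to the statement that, for odd $n$ and almost every $f$, one of $f$ and $\chi f$ has threshold order at most $\lfloor n/2\rfloor$.
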